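\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\BB}{\mathcal B}
\newcommand{\KK}{\mathcal K}
\newcommand{\dg}{^{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Product Random Matrices with Conjugate Mixing at Finite Variance:\\ Exact Convergence Rate of the Stieltjes Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ensemble
\[
Q=\frac1{\sqrt d}\bigl(c_1XW+c_2\overline{XW}\bigr)+Z\in\CC^{n\times p},
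\]
where $X,W,Z$ are independent and $n,d,p$ grow proportionally. For Gaussian entries, and assuming that the resolvents self-average, Kanazawa derived a sextic equation for the limiting Stieltjes transform of $Q^*Q/n$. We remove both hypotheses and determine the size of the error. The entries of each matrix are i.i.d.\ and centered with fixed second moments, and their laws may otherwise vary arbitrarily with $n$. When the two channels are nondegenerate and the equation is taken at the actual aspect ratios, the expected uniform error of the Stieltjes transform on any infinite compact subset of $\CC\setminus[0,\infty)$ is bounded \emph{above and below} by constant multiples of
\[
\sum_{\zeta\in\{X_{11},W_{11},Z_{11}\}}\EE\bigl[|\zeta|^2\min(1,|\zeta|^2/n)\bigr].
\]
In particular, the sextic law then holds if and only if Lindeberg's condition does. When this quantity tends to zero more slowly than $1/n$, we find the leading term of the error explicitly. These results follow from a theorem on sums of products of any fixed number of independent matrices, with arbitrary patterns of conjugation.
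\end{abstract}

\tableofcontents

\section{Introduction}

Products of random matrices with additive noise describe the spectra of random feature models. For real features the relevant ensemble is $XW+Z$, whose limiting Stieltjes transform solves a quartic equation \cite{PW,Peche}. A non-holomorphic complex activation also responds to the conjugate of its input. This led Kanazawa \cite{K1,K2} to the ensemble
\begin{equation}\label{eq:Q}
Q=\frac1{\sqrt d}\bigl(c_1XW+c_2\overline{XW}\bigr)+Z,\qquad
X\in\CC^{n\times d},\quad W\in\CC^{d\times p},\quad Z\in\CC^{n\times p}.
\end{equation}
The main result of \cite{K1} is a self-consistent system, generically of degree six, for the limiting Stieltjes transform of $Q^*Q/n$. It is derived for Gaussian entries under an assumption of self-averaging and resolvent stability. That paper asks for a rigorous proof, for the precise moment conditions for universality, and for an extension to longer products. Its simulations raise a quantitative question as well: Student-$t$ entries with four or five degrees of freedom fit the law closely, whereas three degrees of freedom leave a slowly decaying discrepancy.

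Several earlier results bear on these questions. Lindeberg's condition is sufficient for the semicircle law \cite{Pastur}, and G\"otze, K\"osters and Tikhomirov \cite{GKT} proved its sufficiency for the singular values of a broad class of matrix functions, including products. Necessary and sufficient conditions are known for a single Wigner or sample covariance matrix \cite{Girko,Chin,Yaskov}. Rates of convergence are known under higher moment assumptions, for instance for the Marchenko--Pastur law \cite{GT} and for polynomials in GUE matrices \cite{CGP}. For a single matrix, the $1/n$ correction was computed in \cite{KKP}, the first correction to the moments of diluted models in \cite{EM,Noiry}, and the fluctuations for tail indices between two and four in \cite{BGM}. For \eqref{eq:Q} itself, \cite{K2} proves that the expected spectral distribution converges when the entries are Gaussian and one factor is proper.

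We determine the order of the error in the Stieltjes transform, away from $[0,\infty)$, for every choice of centered entry laws with given second moments. Once redundant channels are removed, the error is comparable to one truncated moment $\delta_n$ of the entries. The lower bound shows that the deviations caused by different factors cannot cancel, and it makes Lindeberg's condition necessary as well as sufficient. When $1/n\ll\delta_n\ll1$, the error is asymptotically deterministic and we compute it. For the three Student-$t$ laws above, its order is $n^{-1/2}$, $n^{-1}\log n$ and $n^{-1}$ for three, four and five degrees of freedom, respectively. The theorem holds at any fixed depth. We are not aware of such a two-sided estimate even for one sample covariance matrix.

The form of the statement follows Hall's leading-term approach to the central limit theorem \cite{Hall}. The limiting equations are of the usual Dyson type \cite{MS}, and we derive them by deleting all channels of an index together, as in \cite{K1}. We compare entry laws by Lindeberg replacement \cite{Chatterjee}, along the path of mixtures used by Knowles and Yin \cite{KY}. The main observation is that, up to lower-order terms, the expected log-determinant decreases along this path, whichever factor is being replaced. When $\delta_n$ is of order $1/n$, the lower bound comes instead from a weighted count of four-cycles. The role of cycles in spectral fluctuations is familiar from \cite{AZ}.

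Section~\ref{sc:prel} defines the ensembles. Section~\ref{sc:spec} states and proves the main theorem and then specializes it to the sextic equation. Section~\ref{sc:ex} treats particular entry distributions, and Section~\ref{sc:conc} concludes. Two auxiliary estimates are proved in the appendices.

\section{Preliminaries}\label{sc:prel}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten norms, and $\|\cdot\|_{L^q}$ for norms of random variables. Scalars are identified with multiples of the identity, and $\Re\Gamma=(\Gamma+\Gamma^*)/2$. The spectral parameter $z\in\CC\setminus[0,\infty)$ is always written as
\[
z=-w^2,\qquad \Re w>0,
\]
so that a function of $w$ is also a function of $z$. Constants $c,C>0$ may depend on the depth, the channel numbers, the covariances and bounds on the aspect ratios. Upper bounds are locally uniform in $w$. We write $a\asymp b$ for $cb\le a\le Cb$.

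\subsection{Problem Setup}\label{sc:setup}

Fix $L\ge1$. Layer $\ell\in\{0,\dots,L\}$ consists of $n_\ell$ \emph{units}, each with a fixed number $r_\ell$ of \emph{channels}. We take $n_0=n$, $n_L=p$ and $r_0=r_L=1$, and we assume that every $n_\ell/n$ has a limit in $(0,\infty)$.

For $k<\ell$, let $\xi_{k\ell}$ be a centered random matrix in $\CC^{r_k\times r_\ell}$, possibly zero. Its law may depend on $n$, but its covariance $\EE[\xi_{k\ell}\otimes\overline{\xi_{k\ell}}]$ is finite and does not. An \emph{edge} $e=(i,j)$ joins a unit $i$ of layer $k$ to a unit $j$ of a layer $\ell>k$, and it carries an independent copy $x_e=x_{ij}$ of $\xi_{k\ell}/\sqrt{n_k}$. These blocks form the matrix $V_{k\ell}$. The ensemble is
\begin{equation}\label{eq:Y}
Y=\sum_{0=\ell_0<\ell_1<\dots<\ell_s=L}V_{\ell_0\ell_1}\cdots V_{\ell_{s-1}\ell_s}\in\CC^{n\times p},
\qquad g_n(z)=\frac1p\Tr(Y^*Y-z)^{-1}.
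\end{equation}
We obtain $Y=Q/\sqrt n$ by taking $L=2$, $n_1=d$, $r_1=2$ and
\begin{equation}\label{eq:embed}
\xi_{01}=(c_1X_{11},\ c_2\overline{X_{11}}),\qquad
\xi_{12}=(W_{11},\ \overline{W_{11}})^\top,\qquad \xi_{02}=Z_{11}.
\end{equation}
More generally, \eqref{eq:Y} includes the normalized form of $\sum_\sigma c_\sigma X_1^{\sigma_1}\cdots X_L^{\sigma_L}+Z$, where each $X_\ell^{\sigma_\ell}$ is $X_\ell$ or $\overline{X_\ell}$. To see this, index the channels of layer $\ell<L$ by $(\sigma_1,\dots,\sigma_\ell)$ and put the coefficients $c_\sigma$ into $\xi_{L-1,L}$.

Define the partial sums
\[
A_0=I_n,\quad A_\ell=\sum_{k<\ell}A_kV_{k\ell},\qquad
B_L=I_p,\quad B_k=\sum_{\ell>k}B_\ell V_{k\ell}^*.
\]
For a unit $i$ of layer $\ell$, let $a_i\in\CC^{n\times r_\ell}$ and $b_i\in\CC^{p\times r_\ell}$ be its block columns in $A_\ell$ and $B_\ell$. A superscript $(e)$ or $(i)$ means that the block on $e$, or every block attached to $i$, is set to zero. Sorting the paths in \eqref{eq:Y} gives
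\begin{equation}\label{eq:split}
Y=Y^{(e)}+a_ix_eb_j^*\quad\text{for }e=(i,j),\qquad\qquad Y=Y^{(i)}+a_ib_i^*.
\end{equation}

We call the ensemble \emph{reduced} if $\alpha_\ell^\circ=\EE a_i^*a_i$ and $\beta_\ell^\circ=\EE b_i^*b_i$ are positive definite in every layer. Every ensemble with $Y\not\equiv0$ has a reduced representation. Indeed, suppose that one of these matrices is singular in an inner layer $\ell$. Its range does not depend on $n$. Let $\Omega$ be an isometry onto this range, and replace $\xi_{k\ell}$ by $\xi_{k\ell}\Omega$ and $\xi_{\ell k}$ by $\Omega^*\xi_{\ell k}$. Since $a_i\Omega\Omega^*b_i^*=a_ib_i^*$ almost surely, $Y$ is unchanged, while $r_\ell$ decreases. We repeat this step, discarding layers with no channels.

Finally, set
\begin{equation}\label{eq:delta}
\delta_n=\sum_{k<\ell}\EE\Bigl[\|\xi_{k\ell}\|^2\min\Bigl(1,\frac{\|\xi_{k\ell}\|^2}{n}\Bigr)\Bigr],\qquad \Lambda=n\delta_n.
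\end{equation}
Because the covariances are fixed and not all zero, $c/n\le\delta_n\le C$.

\section{Asymptotic Spectral Analysis}\label{sc:spec}

\subsection{Main Results}

The self-consistent equations involve $r_\ell\times r_\ell$ matrices $P_\ell(w)$ and $R_\ell(w)$, $0\le\ell\le L$. They read
\begin{equation}\label{eq:sce}
P_\ell=\alpha_\ell(1+\beta_\ell\alpha_\ell)^{-1},\qquad R_\ell=\beta_\ell(1+\alpha_\ell\beta_\ell)^{-1},
\end{equation}
where $\alpha_0=\beta_L=1/w$ and, for $\ell>0$ and $k<L$,
\begin{equation}\label{eq:ab}
\alpha_\ell=\sum_{k<\ell}\EE[\xi_{k\ell}^*P_k\xi_{k\ell}],\qquad
\beta_k=\sum_{\ell>k}\frac{n_\ell}{n_k}\EE[\xi_{k\ell}R_\ell\xi_{k\ell}^*].
\end{equation}
Unless stated otherwise, we use the actual ratios $n_\ell/n_k$. Define
\begin{equation}\label{eq:Delta}
g(z)=\frac{R_L}{w},\qquad K_{k\ell}=\frac{\xi_{k\ell}^*P_k\xi_{k\ell}R_\ell}{n_k},\qquad
\Delta_n(z)=\sum_{k<\ell}\frac{n_kn_\ell}{p}\,\EE\Tr\bigl[K_{k\ell}(1+K_{k\ell})^{-1}\partial_zK_{k\ell}\bigr].
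\end{equation}

\begin{theorem}\label{th:main}
Consider a reduced ensemble as in Section~\ref{sc:setup}, and let $\KK\subset\CC\setminus[0,\infty)$ be an infinite compact set.
\begin{enumerate}
\item[(i)] For any positive aspect ratios, \eqref{eq:sce}--\eqref{eq:ab} has exactly one holomorphic solution on $\Re w>0$ that tends to zero as $w\to+\infty$. The function $g$ is the Stieltjes transform of a probability measure on $[0,\infty)$.
\item[(ii)] There are $c,C>0$ and $n_*$, depending on the block laws only through their covariances, such that
\[
c\,\delta_n\le\EE\sup_{z\in\KK}|g_n(z)-g(z)|\le C\delta_n\qquad(n\ge n_*).
\]
\item[(iii)] If $\delta_n\to0$ and $n\delta_n\to\infty$, then
\[
\EE\sup_{z\in\KK}|g_n(z)-g(z)-\Delta_n(z)|=o(\delta_n).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:iff}
For a reduced ensemble, let $\mu$ be the measure in (i) at the limiting ratios. The empirical spectral distribution of $Y^*Y$ converges weakly in probability to $\mu$ if and only if
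\begin{equation}\label{eq:lind}
\EE\bigl[\|\xi_{k\ell}\|^2\,\mathbf 1\{\|\xi_{k\ell}\|>t\sqrt n\}\bigr]\to0\qquad\text{for all }t>0\text{ and }k<\ell.
\end{equation}
In that case the convergence is almost sure.
\end{corollary}

We prove (i) in Section~\ref{sc:loo}, the upper bound and (iii) in Section~\ref{sc:comp}, and the lower bound and the corollary in Section~\ref{sc:low}.

\subsection{Linearization and Finite-Rank Updates}

For a rectangular matrix $x$, let $J_x=\bigl(\begin{smallmatrix}0&-x\\x^*&0\end{smallmatrix}\bigr)$, which is skew-Hermitian. With the principal logarithm, put
\[
G=(w+J_Y)^{-1},\qquad S=S(Y)=\Tr\log(1+Y^*Y/w^2).
\]
Then $\|G\|\le1/\Re w$, and the diagonal blocks of $G$ are $G_{11}=w(YY^*-z)^{-1}$ and $G_{22}=w(Y^*Y-z)^{-1}$. Since $\det(w+J_Y)=w^{n+p}e^S$, we have
\begin{equation}\label{eq:S}
\mathrm dS=\Tr(GJ_{\mathrm dY}),\qquad |S(Y)-S(Y')|\le\frac{2\|Y-Y'\|_1}{\Re w},\qquad \partial_zS=-pg_n-\frac pz.
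\end{equation}

The factors of $Y$ need not have bounded norms. We control the effect of changing a block through the following sets of square matrices of bounded size:
\[
\BB(m)=\{\Gamma:\Gamma^*\Gamma\le m\Re\Gamma\}=\{\Gamma:\|\Gamma-m/2\|\le m/2\}.
\]
They increase with $m$. For $\Gamma$ partitioned like $J_x$, let $\Gamma\dg$ be its block-diagonal part, and define
\[
\Gamma[x]=\Gamma(1+J_x\Gamma)^{-1},\qquad f(x,\Gamma)=\int_0^1\Tr\bigl(J_x\Gamma[tx]\bigr)\,\mathrm dt.
\]

\begin{lemma}\label{lem:update}
(a) If $\Gamma,\Gamma'\in\BB(m)$, then $\Gamma\dg\in\BB(m)$, the matrix $\Gamma[x]$ is defined for all $x$, and
\[
\|\Gamma[x]\|\le m,\qquad\|\Gamma[x]-\Gamma\|\le m^2\|x\|,\qquad
\|\Gamma[x]-\Gamma'[x]\|\le(1+m\|x\|)^2\|\Gamma-\Gamma'\|.
\]
(b) Let $Y=Y'+axb^*$, $U=\diag(a,b)$ and $\Gamma=U^*G'U$, where $G'=(w+J_{Y'})^{-1}$. Then $\Gamma\in\BB(m)$ with $m=\|U\|^2/\Re w$, and
\[
U^*GU=\Gamma[x],\qquad S(Y)-S(Y')=f(x,\Gamma).
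\]
\end{lemma}

\begin{proof}
(a) Taking the block-diagonal part does not increase the norm, so $\Gamma\dg\in\BB(m)$. Write $J=J_x$. If $v=(1+J\Gamma)u$, then
\[
\|\Gamma u\|^2\le m\Re\langle\Gamma u,u\rangle=m\Re\langle\Gamma u,v\rangle,
\]
so $\|\Gamma u\|\le m\|v\|$. As $u=v-J\Gamma u$, this proves invertibility and the first bound. The other two follow from
\[
\Gamma[x]=\Gamma-\Gamma J\Gamma[x],\qquad
\Gamma[x]-\Gamma'[x]=(1-\Gamma[x]J)(\Gamma-\Gamma')(1-J\Gamma'[x]).
\]
(b) We have $\Re\Gamma=(\Re w)U^*G'^*G'U$ and $\Gamma^*\Gamma\le\|U\|^2U^*G'^*G'U$, so $\Gamma\in\BB(m)$. Since $J_Y=J_{Y'}+UJU^*$, the resolvent identity gives $U^*GU(1+J\Gamma)=\Gamma$. The last formula follows by integrating \eqref{eq:S} along $Y'+taxb^*$.
\end{proof}

Iterating $\Gamma[tx]=\Gamma-t\Gamma J_x\Gamma[tx]$ yields
\begin{align}
f(x,\Gamma)&=\Tr J_x\Gamma-\tfrac12\Tr(J_x\Gamma)^2+\tfrac13\Tr(J_x\Gamma)^3-h(x,\Gamma),\label{eq:exp}\\
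h(x,\Gamma)&=\int_0^1t^3\Tr\bigl[(J_x\Gamma)^3J_x\Gamma[tx]\bigr]\,\mathrm dt.\notag
\end{align}
For $\Gamma,\Gamma'\in\BB(m)$, Lemma~\ref{lem:update} gives
\begin{equation}\label{eq:bounds}
\begin{gathered}
|f|\le Cm\|x\|,\qquad|f-\Tr J_x\Gamma|\le Cm^2\|x\|^2,\qquad|h|\le Cm^4\|x\|^4,\\
|h(x,\Gamma)-h(x,\Gamma')|\le Cm^3\|x\|^4(1+m\|x\|)^2\|\Gamma-\Gamma'\|.
\end{gathered}
\end{equation}
If $\Gamma=\diag(P,R)$ and $K=x^*PxR$, the odd traces in \eqref{eq:exp} vanish and $\det(1+tJ_x\Gamma)=\det(1+t^2K)$. Hence
\begin{equation}\label{eq:h}
f=\log\det(1+K),\qquad h=\Tr K-\log\det(1+K),
\end{equation}
with the logarithm continued from $t=0$. If $P,R\ge0$, then $K$ has nonnegative eigenvalues, and so $h\ge0$. This sign is what prevents cancellation between the factors.

\subsection{Derivation of the Equations via the Leave-One-Out Method}\label{sc:loo}

We shall replace the law of each $\xi_{k\ell}/\sqrt{n_k}$ by that of a modified block $\tilde x$. The resulting ensemble is called \emph{regular with parameter} $\eps=\eps_n\in[1/n,C]$ if, for all $k<\ell$ and all integers $q\ge4$,
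\begin{equation}\label{eq:reg}
\|\EE\tilde x\|+\bigl\|\EE[\tilde x\otimes\overline{\tilde x}]-n_k^{-1}\EE[\xi_{k\ell}\otimes\overline{\xi_{k\ell}}]\bigr\|\le\frac{C\eps}n,\qquad
\EE\|\tilde x\|^q\le\frac{C_q\eps}n.
\end{equation}
These conditions imply $\EE\|\tilde x\|^2\le C/n$ and $\EE\|\tilde x\|^3\le C\sqrt\eps/n$. Estimates for regular ensembles may depend on the constants in \eqref{eq:reg}. For an edge $e=(i,j)$, put
\[
U_e=\diag(a_i,b_j),\qquad\Gamma_e=U_e^*G^{(e)}U_e,\qquad m_e=\|U_e\|^2/\Re w,\qquad\rho_e=\|\Gamma_e-\Gamma_e\dg\|.
\]
All four are independent of the block on $e$. The next lemma is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
In a regular ensemble the following hold.
\begin{enumerate}
\item[(a)] For every integer $q\ge1$, the expectations of $\|V_{k\ell}\|_{2q}^{2q}$, $\|A_\ell\|_{2q}^{2q}$ and $\|B_\ell\|_{2q}^{2q}$ are $O(n)$. All moments of $\|a_i\|$ and $\|b_i\|$ are $O(1)$.
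\item[(b)] For distinct units $i,j$, the matrices $a_i^*G_{11}a_j$, $a_i^*G_{12}b_j$, $b_i^*G_{21}a_j$ and $b_i^*G_{22}b_j$ have mean square norm $O(1/n)$. Also $\EE\rho_e^2\le C/n$.
\item[(c)] $\Var S\le Cn\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:loo}
Theorem~\ref{th:main}(i) holds. The solution depends continuously on the ratios, and $\diag(P_k,R_\ell)\in\BB(C/\Re w)$. In a regular ensemble with $\eps\to0$, every unit $i$ of layer $\ell$ satisfies
\[
a_i^*G_{11}a_i-P_\ell\to0,\qquad b_i^*G_{22}b_i-R_\ell\to0\qquad\text{in every }L^q,\ q<\infty.
\]
\end{lemma}

\begin{proof}
Take a regular ensemble with $\eps\to0$. Gaussian blocks provide one for any prescribed limiting ratios.

\emph{Step 1.} Let $\widetilde P_\ell$ and $\widetilde R_\ell$ be the averages of $a_i^*G_{11}a_i$ and $b_i^*G_{22}b_i$ over layer $\ell$. Deleting the blocks attached to one unit, or resampling one block row, changes $A_\ell^*G_{11}A_\ell$ and $B_\ell^*G_{22}B_\ell$ by matrices of bounded rank. Their operator norms are bounded by polynomials in the $\|V_{k\ell}\|$, and $\EE\|V_{k\ell}\|^q\le C_q\sqrt n$ by Lemma~\ref{lem:reg}(a). The resulting changes in $\widetilde P_\ell$ and $\widetilde R_\ell$ therefore have mean square $O(n^{-3/2})$. There are $O(n)$ independent block rows, so the Efron--Stein inequality bounds the variances by $Cn^{-1/2}$.

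The expectations of $\widetilde P_\ell$ and $\widetilde R_\ell$ are holomorphic and bounded by $C/\Re w$. By Montel's theorem they converge locally uniformly along a subsequence. Denote the limits by $P_\ell,R_\ell$, and define $\alpha_\ell,\beta_\ell$ from them with the limiting ratios.

\emph{Step 2.} Let $i$ lie in layer $\ell$, and put $U=\diag(a_i,b_i)$ and $\Gamma=U^*G^{(i)}U$. Suppose first that $0<\ell<L$. Then $\Gamma=v^*\Theta v$, where
\[
\Theta=\mathbf U^*G^{(i)}\mathbf U,\qquad
\mathbf U=\diag\bigl((A_0,\dots,A_{\ell-1}),(B_{\ell+1},\dots,B_L)\bigr).
\]
The block column $v$ has entries $(x_{ji},0)$ for earlier units $j$ and $(0,x_{ij}^*)$ for later units. These entries are independent of each other and of $\Theta$. Lemma~\ref{lem:reg}(a) gives $\EE\|\Theta\|\le Cn^{1/4}$ and $\EE\|\Theta\|_2^2\le Cn$.

Since $\|\EE v\|\le Cn^{-1/2}$ and $\EE\|v\|^2\le C$, centering $v$ changes $\Gamma$ by $O(n^{-1/4})$ in $L^1$. After centering, the off-diagonal terms of the quadratic form have total mean square at most $Cn^{-2}\EE\|\Theta\|_2^2=O(1/n)$. The sum of the diagonal terms deviates from its mean given $\Theta$ by a quantity of mean square at most $C\eps n^{-1}\EE\|\Theta\|_2^2=O(\eps)$. By \eqref{eq:reg} and Step~1, this conditional mean tends to $\diag(\alpha_\ell,\beta_\ell)$. Hence $\Gamma\to\diag(\alpha_\ell,\beta_\ell)$ in probability.

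If $\ell=0$, row $i$ of $Y^{(i)}$ is zero. Thus $\Gamma=\diag(1/w,\,b_i^*G^{(i)}_{22}b_i)$, and the same argument applies to the second entry. The case $\ell=L$ is symmetric.

The norms $\|U\|$ are tight, so the limit of $\Gamma$ lies in some $\BB(m)$. By \eqref{eq:split} and Lemma~\ref{lem:update},
\[
U^*GU=\Gamma[1]\longrightarrow
\begin{pmatrix}\alpha_\ell&0\\0&\beta_\ell\end{pmatrix}
\begin{pmatrix}1&-\beta_\ell\\\alpha_\ell&1\end{pmatrix}^{-1}
\]
in probability, and then in every $L^q$ by Lemma~\ref{lem:reg}(a). The diagonal blocks of this limit are the right-hand sides of \eqref{eq:sce}. The units of a layer are exchangeable, so taking expectations proves \eqref{eq:sce}. Taking expectations in $\|(U_e^*GU_e)\dg-m_e/2\|\le m_e/2$ proves the assertion about $\BB(C/\Re w)$ for $k<\ell$, and the same argument applies to any pair of layers.

\emph{Step 3.} Regard \eqref{eq:sce} as an equation in $(P,R)$ with parameter $1/w$. At $(P,R,1/w)=0$ its Jacobian is unipotent, because $\alpha_\ell$ involves only earlier layers and $\beta_\ell$ only later ones. The implicit function theorem gives uniqueness of the small solution for large $w$, and the identity theorem extends this to $\Re w>0$. Thus the whole sequence converges. Montel's theorem and the same uniqueness give continuity in the ratios, so the limiting ratios may be replaced by the actual ones.

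Finally, $\EE g_n=\EE\widetilde R_L/w$, and the expected spectral distributions have bounded first moments. Their limit is therefore a probability measure with Stieltjes transform $R_L/w$.
\end{proof}

The matrices $\alpha^\circ_\ell,\beta^\circ_\ell$ satisfy the linear recursions \eqref{eq:ab}, with $\alpha^\circ,\beta^\circ$ in place of $P,R$ and $\alpha^\circ_0=\beta^\circ_L=1$. Step~3 therefore gives $wP_\ell\to\alpha_\ell^\circ$ and $wR_\ell\to\beta_\ell^\circ$ as $w\to+\infty$. For real $w$, the matrices $P_\ell,R_\ell$ are limits of positive semidefinite matrices. Since the ensemble is reduced, we can fix $w_0>0$ such that
\begin{equation}\label{eq:w0}
P_\ell(w_0)\ge c,\qquad R_\ell(w_0)\ge c\qquad\text{for all $\ell$ and all large $n$}.
\end{equation}

\subsection{Comparison with the Gaussian Ensemble}\label{sc:comp}

Let $y_e$ be independent circularly symmetric Gaussian blocks with $\EE[y_e\otimes\overline{y_e}]=\EE[x_e\otimes\overline{x_e}]$. For $\theta\in[0,1]$, let each edge independently carry $x_e$ with probability $\theta$ and $y_e$ otherwise. Write $S^\theta$ and $g_n^\theta$ for the resulting quantities, so that $S^1=S$, and put $F=S-\EE S^0$. Appendix~\ref{app:gauss} shows that $\EE g_n^0=g+O(n^{-2})$. Hence, by \eqref{eq:S},
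\begin{equation}\label{eq:F}
g_n-g=-p^{-1}\partial_zF+O(n^{-2}).
\end{equation}

Let $\chi(x)=\min(\|x\|^2,\|x\|^4)$, so that $\sum_e\EE\chi(x_e)\asymp\Lambda$. For an edge from layer $k$ to layer $\ell$, put $\Gamma_e^\infty=\diag(P_k,R_\ell)$, and define
\[
D(w)=\sum_e\EE h(x_e,\Gamma_e^\infty).
\]
By \eqref{eq:bounds} and \eqref{eq:h}, $|h(x,\Gamma_e^\infty)|\le C\chi(x)$. At $w_0$, the largest eigenvalue of $x^*P_kxR_\ell$ is at least $c\|x\|^2$, and $t-\log(1+t)\ge c\min(t,t^2)$ for $t\ge0$. Thus $D$ is holomorphic and
\begin{equation}\label{eq:D}
|D|\le C\Lambda,\qquad D(w_0)\ge c\Lambda,\qquad\partial_zD=p\Delta_n.
\end{equation}

\begin{proposition}\label{pr:comp}
We have $\EE|F|\le C\Lambda$. If $\Lambda\to\infty$, the following also hold for each fixed $w$.
\begin{enumerate}
\item[(a)] $\EE|S-\EE S|=o(\Lambda)$.
\item[(b)] For real $w\ge1$, $\limsup|\EE F|/\Lambda\le C/w$, with $C$ independent of $w$.
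\item[(c)] For real $w>0$, $\EE S^1\le\EE S^\theta+o(\Lambda)$ uniformly in $\theta\in[0,1]$.
\item[(d)] If $\theta_n\in(0,1]$ and $\theta_n\delta_n\to0$, then $\EE S^{\theta_n}-\EE S^0=-\theta_nD+o(\theta_n\Lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1.} Fix $M\ge1$ and put $\hat x_e=x_e\mathbf 1\{\|x_e\|\le M\}$. A hat marks the mixture in which $\hat x_e$ replaces $x_e$. We have $\EE\chi(x_e)\le C\delta_n/n$ and
\[
\|x-\hat x\|\le\chi(x)/M,\qquad\|x-\hat x\|^2\le\chi(x),\qquad\|\hat x\|^q\le M^{q-2}\chi(x)\quad(q\ge4).
\]
The truncated mixture is therefore regular with parameter $\theta\delta_n+1/n$, with constants depending on $M$.

Let $V$ be the strictly upper triangular block matrix $(V_{k\ell})$. Then $Y$ is the $(0,L)$ block of $(1-V)^{-1}$, and the resolvent identity gives
\[
Y^\theta-\hat Y^\theta=\sum_{e=(i,j)}a_i(x_e^\theta-\hat x_e^\theta)\hat b_j^*.
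\]
The three factors of each term are independent. Before and after truncation, the blocks have means and second moments $O(1/n)$, uniformly in $M$ and $\theta$. Split each block into its mean and its centered part in $a_j=\sum_ia_ix_{ij}$ and $b_i=\sum_jb_jx_{ij}^*$. Induction over the layers then gives $\EE\|a_i\|^2+\EE\|\hat b_j\|^2\le C$. By \eqref{eq:S},
\begin{equation}\label{eq:trunc}
\EE|S^\theta-\hat S^\theta|\le\frac{C\theta\Lambda}{M\Re w},\qquad\text{with $C$ independent of $M,\theta,w$}.
\end{equation}

\emph{Step 2.} Differentiating the product measure and using Lemma~\ref{lem:update}(b), we get
\[
\frac{\mathrm d}{\mathrm d\theta}\EE\hat S^\theta=\sum_e\EE\bigl[f(\hat x_e,\Gamma_e)-f(y_e,\Gamma_e)\bigr].
\]
Here $\Gamma_e$ is computed in the truncated mixture and is independent of $(x_e,y_e)$. We replace $\Gamma_e$ by $\Gamma_e\dg$ in \eqref{eq:exp}. For the quadratic term, the block structure gives
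\[
\Tr(J_x\Gamma)^2-\Tr(J_x\Gamma\dg)^2=\Tr\bigl(J_x(\Gamma-\Gamma\dg)\bigr)^2.
\]
For $\tilde x\in\{\hat x_e,y_e\}$, the expectations of the four terms in \eqref{eq:exp} thus change by at most constant multiples of
\begin{align*}
\|\EE\tilde x\|\,\EE\rho_e&\le C_M\delta_nn^{-3/2},&
\EE\|\tilde x\|^2\,\EE\rho_e^2&\le C_Mn^{-2},\\
\EE\|\tilde x\|^3\,\EE[m_e^2\rho_e]&\le C_M\sqrt{\delta_n}\,n^{-3/2},&
\EE\bigl[\|\tilde x\|^4+\|\tilde x\|^6\bigr]\EE\bigl[(1+m_e)^5\rho_e\bigr]&\le C_M\delta_nn^{-3/2},
\end{align*}
by \eqref{eq:bounds} and Lemma~\ref{lem:reg}. Summed over the $O(n^2)$ edges, these errors are $O_M(\sqrt\Lambda)$.

For $\Gamma=\diag(P,R)$, define
\[
H(x,\Gamma)=\Tr(x^*PxR)-f(\hat x,\Gamma)=
\begin{cases}h(x,\Gamma),&\|x\|\le M,\\ \Tr(x^*PxR),&\|x\|>M.\end{cases}
\]
The blocks $x_e$ and $y_e$ have the same covariance, and $\EE|h(y_e,\Gamma_e\dg)|\le C_Mn^{-2}$. Therefore, uniformly in $\theta$,
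\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm d\theta}\EE\hat S^\theta=-\sum_e\EE H(x_e,\Gamma_e\dg)+O_M(\sqrt\Lambda).
\end{equation}
For block-diagonal $\Gamma,\Gamma'\in\BB(m)$, \eqref{eq:bounds} gives
\begin{equation}\label{eq:H}
\begin{gathered}
|H|\le C_M(m^2+m^4)\chi(x),\qquad|H-h|\le Cm\chi(x)/M,\\
|H(x,\Gamma)-H(x,\Gamma')|\le C_M(1+m)^5\chi(x)\|\Gamma-\Gamma'\|.
\end{gathered}
\end{equation}

\emph{Step 3.} By \eqref{eq:trunc} and Lemma~\ref{lem:reg}(c),
\[
\EE|S-\EE S|\le C\Lambda/M+C_M\sqrt\Lambda.
\]
Letting $n\to\infty$ and then $M\to\infty$ proves (a). Next take $M=1$, integrate \eqref{eq:flow} over $[0,1]$, and use \eqref{eq:trunc} and the first bound in \eqref{eq:H}. Since $\Lambda\ge c$, this and the last display give $\EE|F|\le C\Lambda$. Since $m_e=\|U_e\|^2/w$ for real $w$, it also gives (b).

For real $w$ we have $\Gamma_e\dg\ge0$, and so $H\ge0$. Integrating \eqref{eq:flow} over $[\theta,1]$ gives $\EE S^1-\EE S^\theta\le C\Lambda/M+C_M\sqrt\Lambda$, which proves (c).

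In (d), Lemma~\ref{lem:loo} applies to every sequence of parameters $\theta\in[0,\theta_n]$. Together with $\|\Gamma_e-U_e^*GU_e\|\le m_e^2\|\hat x_e^\theta\|$, it gives
\[
\sup_{\theta\le\theta_n}\max_e\EE\|\Gamma_e\dg-\Gamma_e^\infty\|^2\to0.
\]
By \eqref{eq:H}, the sum in \eqref{eq:flow} then differs from $D$ by at most $C\Lambda/M+o(\Lambda)$, with $C$ independent of $M$. Integrate over $[0,\theta_n]$, apply \eqref{eq:trunc}, and let $n\to\infty$ and then $M\to\infty$.
\end{proof}

Apply Cauchy's formula on finitely many circles in $\CC\setminus[0,\infty)$ whose interiors cover $\KK$. By \eqref{eq:F}, the bound $\EE|F|\le C\Lambda$ gives the upper bound in Theorem~\ref{th:main}(ii). Under the hypotheses of (iii), parts (a) and (d) with $\theta_n=1$ show that $\EE|F+D|/\Lambda\to0$ pointwise, and this ratio is bounded on the circles. Dominated convergence, \eqref{eq:F} and \eqref{eq:D} now prove (iii).

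\subsection{Proof of the Lower Bound}\label{sc:low}

Suppose that the lower bound fails. Then there is a sequence of dimensions and block laws along which
\begin{equation}\label{eq:contra}
\EE\sup_\KK|g_n-g|=o(\delta_n).
\end{equation}
Passing to a subsequence, we may assume that $\Lambda\to\infty$ or that $\Lambda$ is bounded. In both cases we construct locally bounded holomorphic functions $E_n$ such that
\begin{equation}\label{eq:En}
E_n(w_0)\not\to0,\qquad\limsup_n|E_n(w)|\le C/w\quad(w\ge1).
\end{equation}
Some subsequential limit of such functions is nonconstant. Its derivative cannot vanish on all of $\KK$, because $\KK$ has an accumulation point. Thus, along a further subsequence,
\begin{equation}\label{eq:z1}
|\partial_zE_n(z_1)|\ge c\qquad\text{for some }z_1\in\KK.
\end{equation}

\paragraph{Case 1: $\Lambda\to\infty$.}
Take $E_n=\EE F/\Lambda$. Proposition~\ref{pr:comp} gives local boundedness and the second condition in \eqref{eq:En}. Suppose that $E_n(w_0)\to0$. By part (c) there are positive numbers $\gamma_n\to0$ such that, at $w_0$,
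\[
\EE S^\theta-\EE S^0\ge-\gamma_n\Lambda\qquad\text{for all }\theta\in[0,1].
\]
For $\theta_n=\sqrt{\gamma_n}$, part (d) and \eqref{eq:D} bound the left-hand side above by $-c\sqrt{\gamma_n}\Lambda$, which is impossible. Hence \eqref{eq:z1} holds. By \eqref{eq:F}, $|\EE g_n(z_1)-g(z_1)|\ge c\delta_n$, contradicting \eqref{eq:contra}.

\paragraph{Case 2: $\Lambda$ is bounded.}
Now $\delta_n\asymp1/n$ and $\EE\chi(x_e)\le Cn^{-2}$. The event that all blocks have norm at most one therefore has probability at least $c$. Condition on it for the rest of this case. The blocks remain independent, the ensemble is regular with parameter $1/n$, and \eqref{eq:contra} remains valid. In particular, $\Var S\le C$.

Choose $k<\ell$ with $\xi_{k\ell}\not\equiv0$, and divide each of these two layers into two nearly equal halves. A \emph{square} consists of units $i,i'$ from the first and second halves of layer $k$ and units $j,j'$ from the first and second halves of layer $\ell$. Let $\zeta_1,\dots,\zeta_4$ be the centered blocks on $(i,j)$, $(i,j')$, $(i',j')$ and $(i',j)$. Put
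\[
t(P,R)=\Tr(\zeta_1^*P\zeta_2R\zeta_3^*P\zeta_4R),\qquad
\mathcal T=\sum_{\text{squares}}\overline{t(1,1)},\qquad E_n=\EE[S\mathcal T].
\]

Suppose that $\eta_a$ are independent centered scalars with $\|\eta_a\|_{L^4}\le Cn^{-1/2}$, and that the coefficients $u_a$ are independent of them. Expanding the fourth power gives
\[
\Bigl\|\sum_au_a\eta_a\Bigr\|_{L^4}^2\le\frac Cn\sum_a\|u_a\|_{L^4}^2.
\]
Fix the channel indices and apply this to the four quadrants of $V_{k\ell}$ in turn. As there are $O(n^4)$ squares, we get $\|\mathcal T\|_{L^4}\le C$. Since $\EE\mathcal T=0$, the functions $E_n$ are locally bounded.

Fix a real $w$ and one square. Apply Lemma~\ref{lem:update}(b) with $a=(a_i,a_{i'})$ and $b=(b_j,b_{j'})$, where $Y'$ has the four blocks replaced by their means. This gives
\[
S=S(Y')+f(\zeta,\Gamma),\qquad\zeta=\begin{pmatrix}\zeta_1&\zeta_2\\\zeta_4&\zeta_3\end{pmatrix},
\]
with $(Y',\Gamma,m)$ independent of $\zeta$. By Lemmas~\ref{lem:update}--\ref{lem:loo}, $\Gamma-\Gamma^\infty\to0$ in every $L^q$, where $\Gamma^\infty=\diag(P_k,P_k,R_\ell,R_\ell)$.

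Let $\zeta(s)$ be obtained by multiplying each $\zeta_\nu$ by $s_\nu\in[0,1]$. A function that does not depend on one of the $\zeta_\nu$ is uncorrelated with $t(1,1)$. Inclusion--exclusion therefore gives
\[
\EE\bigl[S\,\overline{t(1,1)}\bigr]
=\EE\Bigl[\overline{t(1,1)}\int_{[0,1]^4}\partial_1\partial_2\partial_3\partial_4f(\zeta(s),\Gamma)\,\mathrm ds\Bigr].
\]
With $J_\nu=\partial_\nu J_{\zeta(s)}$ and $\Gamma_s=\Gamma[\zeta(s)]$, we have $\partial_\nu f=\Tr J_\nu\Gamma_s$ and $\partial_\nu\Gamma_s=-\Gamma_sJ_\nu\Gamma_s$. The integrand is thus minus the sum of $\Tr\prod_\nu J_\nu\Gamma_s$ over the six cyclic orders. Replacing $\Gamma_s$ by $\Gamma^\infty$ changes the expectation by at most
\[
C\,\EE\Bigl[(1+m)^3\bigl(m^2\|\zeta\|_2+\|\Gamma-\Gamma^\infty\|\bigr)\prod_\nu\|\zeta_\nu\|^2\Bigr]=o(n^{-4}).
\]
After this replacement only the two orders that go around the square survive, and the integrand equals $-t(P_k,R_\ell)-\overline{t(P_k,R_\ell)}$. Write each product of two traces as the trace of a tensor product, and use the independence of the four blocks. We obtain
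\[
\EE\bigl[S\,\overline{t(1,1)}\bigr]
=-\sum_{\Phi}\bigl\|(P_k^{1/2}\otimes1)\,\Phi\,(R_\ell^{1/2}\otimes1)\bigr\|_4^4+o(n^{-4}),
\]
where the sum has the two terms $\Phi=\EE[\zeta_1\otimes\overline{\zeta_1}]$ and $\Phi=\EE[\zeta_1\otimes\zeta_1]$.

Both matrices $\Phi$ are $O(1/n)$, and the first has norm at least $c/n$ by \eqref{eq:reg}. The number of squares is of order $n^4$, and they all contribute equally. Thus \eqref{eq:w0} and $\|P_k\|+\|R_\ell\|\le C/w$ imply \eqref{eq:En}.

Put $\eta=p(g_n(z_1)-\EE g_n(z_1))$, so that $\partial_zE_n(z_1)=-\EE[\eta\mathcal T]$. Cauchy's formula gives $\|\eta\|_{L^2}\le C$. By \eqref{eq:z1} and H\"older's inequality,
\[
c\le\|\eta\|_{L^{4/3}}\|\mathcal T\|_{L^4}\le C\|\eta\|_{L^1}^{1/2}\|\eta\|_{L^2}^{1/2}.
\]
Hence $\EE|g_n(z_1)-g(z_1)|\ge\|\eta\|_{L^1}/(2p)\ge c/n$, contradicting \eqref{eq:contra}. This completes the proof of Theorem~\ref{th:main}.\qed

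\begin{proof}[Proof of Corollary~\ref{co:iff}]
Splitting the expectation in \eqref{eq:delta} at $t\sqrt n$ shows that \eqref{eq:lind} is equivalent to $\delta_n\to0$. Weak convergence in probability to $\mu$ implies $\EE\sup_\KK|g_n-g|\to0$, because Stieltjes transforms are uniformly bounded and equicontinuous on $\KK$. The lower bound then gives $\delta_n\to0$.

Conversely, $\delta_n\to0$ gives $\EE g_n-g\to0$. Resampling one of the $O(n)$ block rows changes $Y$ by bounded rank, and so changes $g_n(z)$ by $O(1/n)$. McDiarmid's inequality and the Borel--Cantelli lemma give $g_n(z)-\EE g_n(z)\to0$ almost surely, simultaneously for a countable dense set of $z$. Almost sure weak convergence follows.
\end{proof}

\subsection{Sextic Equation and Its Correction}

We return to \eqref{eq:Q}. Let $X,W,Z$ be independent with centered i.i.d.\ entries, whose laws may depend on $n$. Fix the variances $v_x,v_w,v_z$ and the pseudo-variances $\tau_x=\EE X_{11}^2$ and $\tau_w=\EE W_{11}^2$. In the notation of \cite{K1}, put $\phi=n/d$, $\psi=p/d$ and
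\[
\Sigma_{CX}=\EE\xi_{01}^*\xi_{01}=\begin{pmatrix}|c_1|^2v_x&\overline{c_1}c_2\overline{\tau_x}\\c_1\overline{c_2}\tau_x&|c_2|^2v_x\end{pmatrix},\qquad
\Sigma_W=\EE\xi_{12}\xi_{12}^*=\begin{pmatrix}v_w&\tau_w\\\overline{\tau_w}&v_w\end{pmatrix}.
\]
Let $\lambda_1,\lambda_2\ge0$ be the eigenvalues of $\Sigma_W\Sigma_{CX}$, and let $T_1=\lambda_1+\lambda_2$ and $T_2=\lambda_1\lambda_2$. The two channels are \emph{nondegenerate} if $T_2>0$, that is, if $c_1c_2\ne0$, $|\tau_x|<v_x$ and $|\tau_w|<v_w$.

\begin{proposition}\label{pr:sextic}
If $T_2>0$, then Theorem~\ref{th:main} and Corollary~\ref{co:iff} apply to $Y=Q/\sqrt n$, with
\[
\delta_n\asymp\sum_{\zeta\in\{X_{11},W_{11},Z_{11}\}}\EE\bigl[|\zeta|^2\min(1,|\zeta|^2/n)\bigr].
\]
With $u=-\frac\psi\phi g\,(\psi zg+\psi-\phi)$, the function $g$ satisfies
\begin{equation}\label{eq:sextic}
\psi(1+zg)=\omega(u),\qquad
\omega(u)=v_zu+\sum_{j=1}^2\frac{\lambda_ju}{1+\lambda_ju}=v_zu+\frac{T_1u+2T_2u^2}{1+T_1u+T_2u^2}.
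\end{equation}
The correction is
\begin{equation}\label{eq:corr}
\Delta_n=\frac1p\,\EE\Bigl[nd\,\frac{\kappa_X\partial_z\kappa_X}{1+\kappa_X}
+dp\,\frac{\kappa_W\partial_z\kappa_W}{1+\kappa_W}+np\,\frac{\kappa_Z\partial_z\kappa_Z}{1+\kappa_Z}\Bigr],
\end{equation}
where, with the blocks \eqref{eq:embed},
\[
\kappa_X=\frac{\xi_{01}(\Sigma_{CX}+u^{-1}\Sigma_W^{-1})^{-1}\xi_{01}^*}n,\qquad
\kappa_W=\frac{\xi_{12}^*(\Sigma_W+u^{-1}\Sigma_{CX}^{-1})^{-1}\xi_{12}}p,\qquad
\kappa_Z=\frac{u|Z_{11}|^2}{n\psi}.
\]
\end{proposition}

\begin{proof}
The ensemble is reduced because $\alpha_1^\circ=\Sigma_{CX}$ and $\beta_1^\circ=\psi\Sigma_W$ are positive definite. Define $u=\psi P_0R_2$ for the moment. Since $\alpha_1=P_0\Sigma_{CX}$ and $\beta_1=\psi R_2\Sigma_W$, \eqref{eq:sce} gives
\[
P_0R_1=u\Sigma_W(1+u\Sigma_{CX}\Sigma_W)^{-1},\qquad
\psi R_2P_1=u\Sigma_{CX}(1+u\Sigma_W\Sigma_{CX})^{-1}.
\]
Inserting these into \eqref{eq:ab} yields $\phi P_0\beta_0=\psi R_2\alpha_2=\omega(u)$. The equations of the outer layers are $P_0(w+\beta_0)=R_2(w+\alpha_2)=1$. Thus $u\ne0$ and
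\begin{equation}\label{eq:param}
wP_0=1-\frac\omega\phi,\qquad wR_2=1-\frac\omega\psi,\qquad-z\phi u=(\phi-\omega)(\psi-\omega).
\end{equation}
As $R_2=wg$, these relations give \eqref{eq:sextic} and the stated expression for $u$. Each of $K_{01},K_{12},K_{02}$ has rank at most one, and their traces are $\kappa_X,\kappa_W,\kappa_Z$. Differentiating \eqref{eq:h} gives \eqref{eq:corr}.
\end{proof}

Clearing the denominator in \eqref{eq:sextic} gives the sextic equation of \cite[Proposition~1]{K1}, whose variable $\Xi$ equals $-u$. If $T_2=0<T_1$, the reduction in Section~\ref{sc:setup} leaves one channel, and Theorem~\ref{th:main} applies with $\delta_n$ computed from the resulting scalar entries and from $Z$. If $T_1=0<v_z$, only $Z$ remains.

\section{Dependence on the Entry Distribution}\label{sc:ex}

\subsection{Heavy Tails and Dilution}

Table~\ref{tb} lists the order of $\delta_n$, and hence of the error, in the setting of Proposition~\ref{pr:sextic}. Each line follows by direct integration in \eqref{eq:delta}. The first three lines cover the Student-$t$ experiments of \cite{K1}. Among those laws, only three degrees of freedom produce an error larger than $1/n$ by a power of $n$, which is consistent with the discrepancy reported there.

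\begin{table}[ht]
\centering
\caption{Exact order of $\EE\sup_\KK|g_n-g|$. The first three lines concern fixed laws. If $X,W,Z$ belong to different lines, the largest order applies.}\label{tb}
\medskip
\begin{tabular}{|l|c|}
\hline
Entry $\zeta$ & Order\\\hline
Finite fourth moment & $n^{-1}$\\
$\PP(|\zeta|>t)\asymp t^{-4}$ for large $t$ & $n^{-1}\log n$\\
$\PP(|\zeta|>t)\asymp t^{-\nu}$ for large $t$, $2<\nu<4$ & $n^{1-\nu/2}$\\
Fixed bounded law, kept with probability $k_n/n$ and rescaled, $1\le k_n\le n$ & $k_n^{-1}$\\\hline
\end{tabular}
\end{table}

The leading constant is also accessible. Suppose that the laws are fixed, that $X_{11}$ and $W_{11}$ have finite fourth moments, and that $\PP(|Z_{11}|>t)\sim bt^{-\nu}$ with $b>0$ and $2<\nu<4$. The first two terms of \eqref{eq:corr} are $O(1/n)$. For $z<0$ we have $u>0$, and integration against the tail gives
\[
\EE\frac{\kappa_Z^2}{1+\kappa_Z}\sim\frac{b\nu}2\Bigl(\frac u{n\psi}\Bigr)^{\nu/2}\int_0^\infty\frac{t^{1-\nu/2}}{1+t}\,\mathrm dt.
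\]
The integral equals $\pi/|\sin(\pi\nu/2)|$. By Theorem~\ref{th:main}(iii),
\[
n^{\nu/2-1}\bigl(g_n(z)-g(z)\bigr)-\frac{\pi b}{|\sin(\pi\nu/2)|}\,\partial_z\Bigl(\frac u\psi\Bigr)^{\nu/2}\longrightarrow0\qquad\text{in }L^1,\quad z<0.
\]

\subsection{Necessity of Finite Variance}

For laws that do not depend on $n$, the remaining moment assumption is itself necessary.

\begin{proposition}
Let $c_1c_2\ne0$. Let $X,W,Z$ be independent with i.i.d.\ entries from fixed laws, and suppose that neither $X_{11}$ nor $W_{11}$ is supported on a line in $\CC$. In the proportional limit, the empirical spectral distribution of $Q^*Q/n$ converges weakly in probability to a deterministic probability measure if and only if all three laws have finite variance. The limit is then the sextic law of the centered entries.
\end{proposition}

\begin{proof}
Centering changes $Q$ by bounded rank, and a fixed law with finite variance satisfies \eqref{eq:lind}. This proves sufficiency.

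Conversely, suppose that the limit $\mu$ exists. Take an independent copy $X'$ of $X$, and define entrywise
\[
X^\circ=(X-X')\mathbf 1\{|X-X'|\le M\},\qquad X''=X-X^\circ.
\]
The truncation event is symmetric in $X$ and $X'$, so $X''$ has the law of $X$. Define $W^\circ,W'',Z^\circ,Z''$ in the same way. By real bilinearity,
\[
Q(X^\circ,W^\circ,Z^\circ)=Q(X,W,Z)-Q(X'',W,Z'')-Q(X,W'',Z)+Q(X'',W'',Z).
\]
The entries of $X^\circ,W^\circ,Z^\circ$ are bounded and centered. Their matrices $\Sigma_{CX}$ and $\Sigma_W$ increase with $M$ and are positive definite for $M\ge M_0$. The left-hand side therefore has a sextic limit law $\mu_M$. Weyl's inequality for singular values gives $\mu_M((16t,\infty))\le4\mu([t,\infty))$, so the family $(\mu_M)$ is tight.

Use the limiting ratios. At $z=-s<0$, \eqref{eq:sextic} reads $\omega(u)=\psi\int\lambda(\lambda+s)^{-1}\mu_M(\mathrm d\lambda)$. By tightness, we can fix $s$ such that $\omega(u)\le\frac12\min(1,\phi,\psi)$ for all $M\ge M_0$. Then \eqref{eq:param} gives $u\ge\psi/(4s)$, while $\omega(u)\le\frac12$ gives $v_zu\le1$ and $\lambda_ju\le1$. Hence $v_z$ and $T_1=\Tr\Sigma_W\Sigma_{CX}$ are bounded in $M$. Each of $\Sigma_W,\Sigma_{CX}$ is bounded below by a fixed positive definite matrix, so both are bounded above. By monotone convergence the three symmetrized laws have finite variance, and therefore so do the original ones.
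\end{proof}

\section{Conclusions}\label{sc:conc}

For reduced conjugate-mixing ensembles of fixed depth, with centered i.i.d.\ blocks of fixed covariance, the error of the self-consistent equations has exact order $\delta_n$ away from $[0,\infty)$. Lindeberg's condition is therefore the precise criterion for the limiting law. In the range $1/n\ll\delta_n\ll1$, the leading error is the explicit function $\Delta_n$. At depth two, this proves the sextic law of \cite{K1} without its self-averaging assumption and supplies its first correction for heavy-tailed or diluted entries.

Our results concern spectral parameters at a fixed distance from $[0,\infty)$ and say nothing about extreme eigenvalues. It remains open whether $\delta_n$ also gives the rate of the expected spectral distribution in Kolmogorov distance when $n\delta_n\to\infty$. Products in which one matrix occurs repeatedly are outside the method, since $Y$ is then no longer affine in each block.

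\appendix

\section{Estimates for Regular Ensembles}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(a) Expand $\EE\Tr(V_{k\ell}^*V_{k\ell})^q$ over closed walks. By \eqref{eq:reg}, each distinct edge contributes $O(1/n)$ whatever its multiplicity; for multiplicity one this is the bound on the mean. A walk with $s$ distinct edges visits at most $s+1$ units, so the sum is $O(n)$. H\"older's inequality for Schatten norms extends the bound to products of the $V_{k\ell}$, and hence to $A_\ell$ and $B_\ell$. Within a layer the units are exchangeable and $\sum_i\|a_i\|^{2q}\le\|A_\ell\|_{2q}^{2q}$. This bounds the moments of $\|a_i\|$, and the same argument applies to $\|b_i\|$.

(b) Put $\mathbf U=\diag((A_0,\dots,A_L),(B_0,\dots,B_L))$. The four matrices are blocks of $\mathbf U^*G\mathbf U$, and
\[
\EE\|\mathbf U^*G\mathbf U\|_2^2\le(\Re w)^{-2}\,\EE\|\mathbf U\|_4^4\le Cn.
\]
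Under permutations within layers, a pair of distinct units has an orbit of size at least $cn^2$, and the corresponding blocks have the same law. This gives the first claim. The second follows from $\|\Gamma_e-U_e^*GU_e\|\le m_e^2\|\tilde x_e\|$, part (a) and independence.

(c) By \eqref{eq:bounds} and $\Tr J_x\Gamma\dg=0$, we have $|S-S^{(e)}|\le C(\|\tilde x_e\|\rho_e+m_e^2\|\tilde x_e\|^2)$. The Efron--Stein inequality gives
\[
\Var S\le\sum_e\EE|S-S^{(e)}|^2\le Cn^2(n^{-2}+\eps/n)\le Cn\eps.\qedhere
\]
\end{proof}

\section{Bias of the Gaussian Ensemble}\label{app:gauss}

We use the following case of a theorem of Collins, Guionnet and Parraud \cite[Theorem~1.1]{CGP}. Let $\mathcal P$ be a fixed self-adjoint polynomial, evaluated at independent normalized $N\times N$ GUE matrices and at deterministic matrices of bounded norm. Let $\varphi$ have six bounded continuous derivatives. Then $\EE N^{-1}\Tr\varphi(\mathcal P)$ differs by at most $C\|\varphi\|_{C^6}N^{-2}$ from its \emph{free value}. The free value is obtained by replacing the GUE matrices with a semicircular family that is free from the deterministic matrices.

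Let $N=\sum_\ell n_\ell$, and let $\Pi_\ell$ be the coordinate projection of $\CC^N$ onto layer $\ell$. Diagonalizing the covariance of $\xi_{k\ell}$ represents the Gaussian matrix $V_{k\ell}$ as
\[
\sum_\nu\sqrt{N/n_k}\;\Pi_kH_{k\ell\nu}\Pi_\ell\otimes C_{k\ell\nu},
\]
with independent GUE matrices $H_{k\ell\nu}$ and fixed matrices $C_{k\ell\nu}\in\CC^{r_k\times r_\ell}$. Place $Y$ in block $(0,L)$. Then $\mathcal P=Y+Y^*$ is a fixed polynomial in the $H_{k\ell\nu}$ and in the bounded matrices $\Pi_k$ and $\sqrt{N/n_k}\,\Pi_k$. For $\varphi(t)=(t^2-z)^{-1}$,
\[
\Tr\varphi(\mathcal P)=2p\,g_n^0(z)-(N-2p)/z.
\]
Thus $\EE g_n^0$ is within $O(n^{-2})$ of a function that depends on the dimensions only through their ratios. Replace every $n_\ell$ by $tn_\ell$ and let the integer $t$ tend to infinity. Lemma~\ref{lem:loo} identifies this function as $g$. Hence $\EE g_n^0=g+O(n^{-2})$, locally uniformly in $z$.

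\begin{thebibliography}{99}
\bibitem{AZ} G.~W. Anderson and O.~Zeitouni, A CLT for a band matrix model, \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{BGM} F.~Benaych-Georges and A.~Maltsev, Fluctuations of linear statistics of half-heavy-tailed random matrices, \emph{Stochastic Process. Appl.} 126 (2016).
\bibitem{Chatterjee} S.~Chatterjee, A generalization of the Lindeberg principle, \emph{Ann. Probab.} 34 (2006).
\bibitem{Chin} C.~W. Chin, Necessary and sufficient conditions for convergence to the semicircle distribution, arXiv:2105.09519.
\bibitem{CGP} B.~Collins, A.~Guionnet and F.~Parraud, On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices, \emph{Camb. J. Math.} 10 (2022); arXiv:1912.04588.
\bibitem{EM} N.~Enriquez and L.~M\'enard, Spectra of large diluted but bushy random graphs, \emph{Random Structures Algorithms} 49 (2016).
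\bibitem{Girko} V.~L. Girko, \emph{Theory of Random Determinants}, Kluwer, 1990.
\bibitem{GKT} F.~G\"otze, H.~K\"osters and A.~Tikhomirov, Asymptotic spectra of matrix-valued functions of independent random matrices and free probability, arXiv:1408.1732.
\bibitem{GT} F.~G\"otze and A.~Tikhomirov, Rate of convergence of the expected spectral distribution function to the Marchenko--Pastur law, arXiv:1412.6284.
\bibitem{Hall} P.~Hall, \emph{Rates of Convergence in the Central Limit Theorem}, Pitman, 1982.
\bibitem{K1} T.~Kanazawa, Complex product random matrices with conjugate mixing: from quartic to sextic spectral laws, arXiv:2611.36954.
\bibitem{K2} T.~Kanazawa, Widely linear Gaussian equivalence for complex-valued random features, arXiv:2611.37636.
\bibitem{KKP} A.~Khorunzhy, B.~Khoruzhenko and L.~Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996).
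\bibitem{KY} A.~Knowles and J.~Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017).
\bibitem{MS} J.~A. Mingo and R.~Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.
\bibitem{Noiry} N.~Noiry, Spectra of Wishart matrices with size-dependent entries, arXiv:1710.06355.
\bibitem{Pastur} L.~A. Pastur, Spectra of random self adjoint operators, \emph{Russian Math. Surveys} 28 (1973).
\bibitem{Peche} S.~P\'ech\'e, A note on the Pennington--Worah distribution, \emph{Electron. Commun. Probab.} 24 (2019).
\bibitem{PW} J.~Pennington and P.~Worah, Nonlinear random matrix theory for deep learning, \emph{Advances in Neural Information Processing Systems} 30 (2017).
\bibitem{Yaskov} P.~Yaskov, The necessary and sufficient conditions in the Marchenko--Pastur theorem, arXiv:1511.02711.
\end{thebibliography}

\end{document}
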